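\documentclass{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\title{An Inversion Theorem for the Firing Rate and Phase Density of the Forced Ornstein-Uhlenbeck Process with Reset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the firing rate $r(t)$ of a noisy leaky integrate-and-fire neuron, started in the remote past, determines its bounded measurable stimulus $h(t)$. The neuron obeys $dX=(-\beta X+h(t))\,dt+\sigma\,dW$ and is reset to $x_0$ on reaching $\theta<x_0$; the constants $\beta,\sigma>0$, $x_0$ and $\theta$ are known. For $\alpha>0$ with $2\alpha$ not an integer, $h\mapsto r$ is a bijection from the bounded H\"older class $C^\alpha$ onto the functions in $C^{\alpha+1/2}$ with positive infimum. For rates between fixed positive bounds, the membrane-filtered stimulus is a monotone and Lipschitz function of the past of the rate, with exponentially fading memory. We apply these results to synchronization. For a given period, every strictly positive $C^{\alpha+1/2}$ probability density on the circle is the invariant firing phase density of exactly one bounded periodic stimulus of mean zero.
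\end{abstract}

\section{Introduction}

The noisy leaky integrate-and-fire (LIF) neuron is an Ornstein-Uhlenbeck (OU) process driven by a stimulus $h$,
\begin{equation}\label{eq:model}
dX=(-\beta X+h(t))\,dt+\sigma\,dW,
\end{equation}
which emits a spike and returns at once to $x_0$ whenever it reaches a threshold $\theta<x_0$. Its basic observable is the expected number of spikes per unit time, which is what a peristimulus time histogram estimates. When $h$ has period $T$, the spike times modulo $T$ form a Markov chain on the circle, and its invariant density describes how the neuron synchronizes with the stimulus \cite{TDSR}. Thomas \cite{Thomas} derived a lower bound for the OU first passage time (FPT) density with a view to proving that this invariant density is unique.

Here we ask the converse questions. Can two different stimuli produce the same histogram? Which histograms occur? The first goes back to Knight's study of how faithfully a population of LIF neurons represents its input \cite{Knight}. Without noise much is lost, since the stimulus can be altered between the spikes of a mode-locked orbit without moving any of them. With noise the response is a nonlinear functional of the whole past, and no closed form for it is known. We show that at every positive noise level, and for stimuli of any amplitude, the response can be inverted exactly, and that among smooth functions positivity is the only constraint on it.

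Fix $\beta,\sigma>0$ and real numbers $x_0>\theta$. The suprathreshold and subthreshold regimes are both allowed. Put $D=\sigma^2/2$ and $L=x_0-\theta$. Let $h:\R\to\R$ be bounded and measurable. If the neuron is started at time $s$ with a fixed distribution on $(\theta,\infty)$ and $s\to-\infty$, then the expected number of spikes in a bounded interval $J$ tends to $\int_J r_h\,dt$. The function $r_h$ depends only on $h$ and lies between two positive constants (Lemma \ref{lem:forward}). We call it the \emph{firing rate}. If $h$ is $T$-periodic, the phase chain has a unique invariant density $f_h$ on $\R/T\mathbb{Z}$ (Corollary \ref{cor:phase}).

Define the filtered stimulus and the \emph{effective threshold} by
\begin{equation}\label{eq:b}
z_h(t)=\int_{-\infty}^t e^{-\beta(t-s)}h(s)\,ds,\qquad b_h(t)=\theta-z_h(t).
\end{equation}
When $b_h$ is a constant $c$, the firing rate is the constant $\Lambda(c)$ given by Siegert's formula \cite{Siegert} for the mean FPT:
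\begin{equation}\label{eq:siegert}
\frac1{\Lambda(c)}=\frac1D\int_c^{c+L}\!\!\int_0^\infty \exp\left[-\frac{\beta(u^2+2uy)}{2D}\right]du\,dy .
\end{equation}
The function $\Lambda$ is an increasing bijection from $\R$ onto $(0,\infty)$.

For non-integer $\alpha>0$, $C^\alpha$ denotes the functions on $\R$ whose derivatives of orders $0,\dots,\lfloor\alpha\rfloor$ are bounded, the last being uniformly H\"older with exponent $\alpha-\lfloor\alpha\rfloor$. Stimuli, rates and phase densities are identified when they agree almost everywhere, and their suprema and infima are essential ones. We prove two theorems.

\begin{thm}[Inversion Theorem]\label{thm:main}
Let $h_1,h_2$ be bounded measurable stimuli, and let $t\in\R$.
\begin{itemize}
\item[(a)] If $r_{h_1}\ge r_{h_2}$ on $(-\infty,t]$, then $b_{h_1}(t)\ge b_{h_2}(t)$. If $r_{h_1}=r_{h_2}$ on $(-\infty,t]$, then $h_1=h_2$ on $(-\infty,t]$.
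\item[(b)] Let $\alpha>0$, with $2\alpha$ not an integer. Then $h\mapsto r_h$ is a bijection from $C^\alpha$ onto $\{r\in C^{\alpha+1/2}:\inf r>0\}$.
\item[(c)] If $0<m\le r_{h_1},r_{h_2}\le M$, then
\begin{equation}\label{eq:stab}
|z_{h_1}(t)-z_{h_2}(t)|\le \frac{C_0}{m}\int_0^\infty e^{-\beta\tau}\,\|r_{h_1}-r_{h_2}\|_{L^\infty(t-\tau,t)}\,d\tau ,
\end{equation}
where $C_0$ depends only on $\beta,\sigma,L$ and $M$.
\end{itemize}
\end{thm}

\begin{thm}[Phase Density Theorem]\label{thm:phase}
Fix $T>0$. The map $h\mapsto f_h$ is injective on the bounded measurable $T$-periodic stimuli of mean zero. For $\alpha$ as in Theorem \ref{thm:main}, it maps those of class $C^\alpha$ onto the set of all strictly positive probability densities of class $C^{\alpha+1/2}$ on $\R/T\mathbb{Z}$. Moreover, every bounded measurable $T$-periodic $h$ satisfies
\begin{equation}\label{eq:depth}
\frac{\sup f_h}{\inf f_h}\ \ge\ \frac{\Lambda(\theta-\min z_h)}{\Lambda(\theta-\max z_h)} .
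\end{equation}
\end{thm}

\begin{rem}\label{rem:const}
Let $v(\tau)=(D/\beta)(1-e^{-2\beta\tau})$, and let $\Phi$ be the centered normal distribution function with variance $D/\beta$. In (\ref{eq:stab}) one may take $C_0=4D\bar p/(1-u_0)^2$, where
\[
u_0=\Phi\big(\Lambda^{-1}(M)+L\big),\qquad
\bar p=\sqrt{\frac{\beta}{2\pi D}}+M\int_0^\infty\min\left\{\frac1{\sqrt{v(\tau)}},\frac{Le^{-\beta\tau}}{v(\tau)}\right\}d\tau .
\]
By intersecting over $\alpha$, both bijections also hold for functions with bounded derivatives of all orders.
\end{rem}

The proof treats the rate as given and the effective threshold as a free boundary. In these terms the lowest-lying probability mass is moved up by $L$ at a prescribed rate. We show that this evolution preserves stochastic order and contracts distribution functions in $L^1$ at rate $\beta$, whatever the value of $\sigma$. An explicit subsolution turns the contraction into a bound on the boundary itself. Applied to time translates, that bound gives enough regularity for Schauder theory to take over.

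Section \ref{sec:forward} sets up coordinates and constructs the firing rate. Its results are of a familiar type and are included to make the paper self-contained. Section \ref{sec:inverse} solves the free boundary problem, and Section \ref{sec:proofs} deduces the two theorems. Section \ref{sec:discuss} compares them with earlier work, in particular on the inverse FPT problem, and draws consequences for synchronization.

\section{The firing rate for a given threshold}\label{sec:forward}

\subsection{Coordinate transformation}

Put $Z=X-z_h$ and $b=b_h$. Between spikes, $dZ=-\beta Z\,dt+\sigma\,dW$. A spike occurs when $Z$ meets $b(t)$, and $Z$ then jumps up by $L$. The map $h\mapsto b$ is a bijection from bounded measurable functions onto bounded Lipschitz functions, with inverse
\begin{equation}\label{eq:h}
h=\beta(\theta-b)-b' .
\end{equation}
Also $h\in C^\alpha$ if and only if $b\in C^{\alpha+1}$. We write $C$ for positive constants that may change from line to line. They do not depend on time or on initial distributions.

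Let $\Phi_\tau$ and $g_\tau$ be the distribution function and density of the centered normal law with variance $v(\tau)$. The unforced OU process without reset acts on distribution functions through the semigroup
\[
P_\tau F(y)=\int e^{-\beta\tau}g_\tau(y-e^{-\beta\tau}u)F(u)\,du .
\]
It fixes $\Phi$ and has generator $\A=D\partial_y^2+\beta y\partial_y$. Define
\begin{equation}\label{eq:k}
k_\tau(y,c)=P_\tau\one_{(c,c+L)}(y)=\Phi_\tau(y-e^{-\beta\tau}c)-\Phi_\tau\big(y-e^{-\beta\tau}(c+L)\big).
\end{equation}
Then $0\le k_\tau\le1$ and $\int k_\tau\,dy=Le^{-\beta\tau}$. For $\tau\ge1$, $k_\tau$ and each of its derivatives in $(y,c)$ are uniformly $O(e^{-\beta\tau})$.

Start $Z$ above $b(s)$ at time $s$, with distribution function $F_s$, and let $\nu(J)$ be the expected number of spikes in $J$. There is a $\delta>0$ such that each interspike interval exceeds $\delta$ with conditional probability at least $1/2$, so $\nu([t,t+1])\le C$. The measure $\nu$ has no atoms because the OU transition laws have none. Apply It\^o's formula along $Z$ to the backward OU evolution of a test function. Each spike contributes the difference of the values at $b+L$ and $b$, and we obtain
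\begin{equation}\label{eq:ito}
\Pr(Z(t)\le y)=P_{t-s}F_s(y)-\int_s^t k_{t-u}(y,b(u))\,\nu(du).
\end{equation}

\subsection{Upper and lower bounds for the spike density}

\begin{lem}\label{lem:volterra}
The measure $\nu$ has a density, which is at most $C$ on $(s+2,\infty)$. This density is the only $r\in L^1_{\rm loc}[s,\infty)$ satisfying
\begin{equation}\label{eq:volterra}
\int_s^t k_{t-u}(b(t),b(u))\,r(u)\,du=P_{t-s}F_s(b(t))\qquad\text{for all }t>s .
\end{equation}
\end{lem}

\begin{proof}
Setting $y=b(t)$ in (\ref{eq:ito}) gives (\ref{eq:volterra}) with $\nu(du)$ in place of $r(u)\,du$. Call the kernel $V(t,u)$. Since $|b(t)-e^{-\beta(t-u)}b(u)|\le C(t-u)$, formula (\ref{eq:k}) gives
\[
V(u+,u)=\tfrac12,\qquad |\partial_tV(t,u)|\le C\big(1+(t-u)^{-1/2}\big).
\]
The right side of (\ref{eq:volterra}) is $R(t)=\int\Phi_{t-s}(b(t)-e^{-\beta(t-s)}y)\,dF_s(y)$. The $t$-derivative of the integrand is bounded by $C(1+(t-s)^{-1})$, uniformly in $y$. Write $V(t,u)=\frac12+\int_u^t\partial_tV$ and use Fubini's theorem. It follows that $\nu$ has a density $r$, with
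\begin{equation}\label{eq:second}
\tfrac12r(t)=R'(t)-\int_s^t\partial_tV(t,u)\,r(u)\,du .
\end{equation}
Every locally integrable solution of (\ref{eq:volterra}) satisfies (\ref{eq:second}). The integral operator in (\ref{eq:second}) has $L^1$ norm $O(\sqrt\delta)$ on intervals of small length $\delta$, so the solution is unique.

For $s<t<s+3$, Equation (\ref{eq:second}) gives
\[
r(t)\le \frac{C}{t-s}+C\int_s^t(t-u)^{-1/2}r(u)\,du .
\]
Let $t>s+2$. The part of the integral with $u<s+1$ is at most $\nu([s,s+1])$. In the remaining part, substitute the same inequality for $r(u)$ and use $\int_w^t((t-u)(u-w))^{-1/2}du=\pi$. This yields $r(t)\le C+C\nu([s,s+3])\le C$. Restarting the process at later times gives the bound on all of $(s+2,\infty)$.
\end{proof}

The next lemma adapts the comparison with straight boundaries used in \cite{Thomas}.

\begin{lem}\label{lem:lower}
Let $0<d_1<d_2$ and $\ell\ge2$. There is a $c>0$, independent of $s$, with the following property. If $Z(s)-b(s)\in[d_1,d_2]$, then the time of the next spike has density at least $c$ on $[s+1,s+\ell]$.
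\end{lem}

\begin{proof}
The density exists because the law of this time is dominated by $\nu$. Write $Z(s+t)=e^{-\beta t}\big(Z(s)+\sqrt{D/\beta}\,B(u)\big)$, where $u=e^{2\beta t}-1$ and $B$ is a standard Brownian motion. The spike becomes the first passage of $B$ to a boundary $a(u)$. This boundary has a fixed Lipschitz constant $Q$, and $a(0)$ lies in a fixed compact subset of $(-\infty,0)$.

Put $u_*=(e^{2\beta}-1)/2$ and let $u_1\in[2u_*,e^{2\beta\ell}-1]$. The line $l(u)=a(u_1)+Q(u_1-u)$ lies above $a$ before $u_1$ and below $a$ afterwards. With probability bounded below, $B$ stays above $a(0)+Qu$ on $[0,u_*]$ and ends at a height between $1$ and $2$ above $\max\{l(u_*),a(0)+Qu_*\}$. From there, the explicit FPT density for a straight line shows that $B$ first meets $l$ during $(u_1,u_1+\delta)$ with probability at least a fixed multiple of $\delta$, for $\delta\le1$. Any such path makes its first passage to $a$ during $(u_1,u_1+\delta)$. Changing back to the original time proves the lemma.
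\end{proof}

\subsection{States}

We now describe solutions on the whole time axis in a way that assumes no regularity of $b$. A \emph{state} is a triple $(r,b,F)$ with the following properties. The \emph{rate} $r\ge0$ is bounded and measurable on $\R$. Each $F(t,\cdot)$ is a distribution function. The \emph{threshold} $b(t)=\inf\{y:F(t,y)>0\}$ is finite for almost every $t$. Finally,
\begin{equation}\label{eq:state}
F(t,y)=\Phi(y)-\int_{-\infty}^t r(s)\,k_{t-s}(y,b(s))\,ds\qquad\text{for all }t,y .
\end{equation}
Equation (\ref{eq:state}) is Duhamel's formula for
\begin{equation}\label{eq:pde}
(\partial_t-\A)F=-r(t)\one_{(b(t),b(t)+L)}(y).
\end{equation}
The right side is bounded. By interior parabolic estimates \cite[Ch.~IV]{LSU}, the derivatives $F_t,F_y,F_{yy}$ are locally in $L^q$ for every $q<\infty$, and $F$ and $p=F_y$ are continuous. If $r\le M$, then (\ref{eq:k}) and (\ref{eq:state}) give
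\begin{equation}\label{eq:basic}
F\le\Phi,\qquad \int(\Phi-F)\,dy\le LM/\beta,\qquad 0\le p\le\bar p ,
\end{equation}
with $\bar p$ as in Remark \ref{rem:const}. In particular the laws $F(t,\cdot)$ have uniformly bounded first absolute moments. Time translates of states are states.

\begin{lem}\label{lem:forward}
For each bounded measurable $h$ there is exactly one state with threshold $b_h$. Its rate has positive infimum and is the limit $r_h$ described in the Introduction. The process started with law $F(s,\cdot)$ at time $s$ has law $F(t,\cdot)$ and spike density $r_h(t)$ for $t>s$.
\end{lem}

\begin{proof}
Let $b=b_h$. Suppose that (\ref{eq:state}) holds with $r$ bounded, and that each $F(t,\cdot)$ is a distribution function vanishing at $b(t)$. By the semigroup property, $F(t,y)$ equals the right side of (\ref{eq:ito}) with $F_s=F(s,\cdot)$ and $\nu=r\,du$. Hence $r$ solves (\ref{eq:volterra}). By Lemma \ref{lem:volterra}, $r$ is the spike density of the process started with law $F(s,\cdot)$, and by (\ref{eq:ito}), $F(t,\cdot)$ is its law at time $t$.

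\emph{Uniqueness.} Let $\mu_t,\mu_t'$ be the laws belonging to two states with threshold $b$. They evolve by the same Markov transition kernels, so the mass $\delta(t)$ of $(\mu_t-\mu_t')^+$ is nonincreasing. Suppose $\delta(t_0)=\delta_0>0$. By (\ref{eq:basic}) there are $0<d_1<d_2$ such that, for every $t$, both laws put mass at most $\delta_0/2$ outside $[b(t)+d_1,b(t)+d_2]$. For $t\le t_0$, each of $(\mu_t-\mu'_t)^\pm$ therefore puts mass at least $\delta_0/2$ inside this interval. By Lemma \ref{lem:lower} and the strong Markov property, their images at time $t+2$ both dominate
\[
\frac{c\delta_0}2\int_{t+1}^{t+2}\Pr\big(Z(t+2)\in\cdot\mid Z(u)=b(u)+L\big)\,du .
\]
Thus $\delta(t+2)\le\delta(t)-c\delta_0/2$ for all $t\le t_0$, which is impossible since $\delta\le1$. The laws agree, and by the first paragraph so do the rates.

\emph{Existence.} Start $X$ with a fixed law at times $s_n\to-\infty$. By Lemma \ref{lem:volterra}, the spike densities restricted to $(s_n+2,\infty)$ converge weak-$*$ in $L^\infty$ along a subsequence, to some $r$. The spikes in $[s_n,s_n+2]$ contribute $O(e^{-\beta(t-s_n)})$ to (\ref{eq:ito}). So (\ref{eq:ito}) converges pointwise to a function $F$ satisfying (\ref{eq:state}). This limit is nondecreasing in $y$, vanishes for $y\le b(t)$, and tends to $1$ as $y\to\infty$. By the first paragraph, $F(t,\cdot)$ is the law of the process started from $F(t-1,\cdot)$. It therefore charges every open interval above $b(t)$, and $(r,b,F)$ is a state. By uniqueness the whole sequence converges.

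Finally, choose $d_1,d_2$ so that every $F(s,\cdot)$ puts mass at least $1/2$ on $[b(s)+d_1,b(s)+d_2]$. Lemma \ref{lem:lower} then gives $r\ge c/2$.
\end{proof}

For a constant threshold $c$ the state is independent of time, by uniqueness, and its rate is $\Lambda(c)$ by the renewal theorem.

\begin{cor}\label{cor:phase}
If $h$ is $T$-periodic then so is $r_h$, and the phase chain has the unique invariant density $f_h=r_h/\int_0^Tr_h\,dt$.
\end{cor}

\begin{proof}
Periodicity follows from uniqueness. Let $\rho(t|u)$ be the density of the next spike after a reset at time $u$. The phase chain has kernel $K(\phi,\phi')=\sum_n\rho(\phi+nT|\phi')$. By Lemma \ref{lem:lower} with $\ell=T+2$ we have $K\ge c>0$, so there is a unique invariant density by Doeblin's theorem.

Start the process with law $F(s,\cdot)$, and let $\rho_s$ be the density of its first spike. Every other spike has a predecessor, so $r_h(t)=\rho_s(t)+\int_s^t\rho(t|u)r_h(u)\,du$. The initial laws are tight and the OU process reaches $\inf b$ almost surely. Hence $\rho_s\to0$ in $L^1_{\rm loc}$ as $s\to-\infty$. The limiting identity says that $r_h$ is invariant under $K$.
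\end{proof}

\section{The threshold for a given firing rate}\label{sec:inverse}

\subsection{A comparison principle}

Call a continuous function $F$ on $\R^2$ \emph{admissible} if
\begin{itemize}
\item $F_t,F_y,F_{yy}$ are locally square integrable;
\item each $F(t,\cdot)$ is a distribution function, and $\sup_t\int|F-\Phi|\,dy<\infty$;
\item $b_F(t)=\inf\{y:F(t,y)>0\}$ is finite for almost every $t$.
\end{itemize}
Write $I_F(t)=(b_F(t),b_F(t)+L)$. The function $F$ of any state is admissible.

\begin{lem}\label{lem:compare}
Let $F,G$ be admissible, and let $r,q\ge0$ be bounded measurable functions of $t$. Suppose that, almost everywhere,
\[
(\partial_t-\A)F\le-r\one_{I_F},\qquad(\partial_t-\A)G\ge-q\one_{I_G}.
\]
Then for every $t$,
\begin{equation}\label{eq:compare}
\int(F-G)^+(t,y)\,dy\le L\int_{-\infty}^te^{-\beta(t-s)}(q(s)-r(s))^+\,ds .
\end{equation}
\end{lem}

\begin{proof}
Fix a time at which $b_F$ and $b_G$ are finite, and let $S=\{y:F>G\}$. With $|\cdot|$ denoting length, we claim that
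\begin{equation}\label{eq:key}
|S\cap I_G|\le|S\cap I_F| .
\end{equation}
If $b_F\le b_G$, then $I_F\setminus I_G\subset(b_F,b_G]$, where $F>0=G$. So $I_F\setminus I_G$ lies entirely in $S$. It has the same length as $I_G\setminus I_F$, and (\ref{eq:key}) follows. If $b_G<b_F$, then $I_G\setminus I_F\subset(b_G,b_F]$, where $F=0$. So $I_G\setminus I_F$ is disjoint from $S$, and (\ref{eq:key}) follows again.

Approximating $w\mapsto w^+$ by smooth increasing convex functions gives Kato's inequality, in the sense of distributions:
\[
(\partial_t-\A)(F-G)^+\le\one_{\{F>G\}}(\partial_t-\A)(F-G)\le\one_{\{F>G\}}\big(q\one_{I_G}-r\one_{I_F}\big).
\]
Integrate in $y$ against $\chi_n(y)=\chi(y/n)$, where $\chi\ge0$ is a smooth compactly supported function equal to $1$ near $0$. The adjoint expression $D\chi_n''-\beta(y\chi_n)'$ converges boundedly to $-\beta$. Hence the bounded function $E(t)=\int(F-G)^+dy$ satisfies
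\[
E'+\beta E\le q\,|S\cap I_G|-r\,|S\cap I_F|\le L(q-r)^+
\]
in distributions, by (\ref{eq:key}). Integrating from $-\infty$ gives (\ref{eq:compare}) for almost every $t$. Fatou's lemma extends it to every $t$.
\end{proof}

\begin{cor}\label{cor:order}
Let $(r_1,b_1,F_1)$ and $(r_2,b_2,F_2)$ be states. Then
\begin{equation}\label{eq:W1}
\int|F_1-F_2|(t,y)\,dy\le L\int_{-\infty}^te^{-\beta(t-s)}|r_1(s)-r_2(s)|\,ds .
\end{equation}
In particular a state is determined by its rate. If $r_1\ge r_2$ on $(-\infty,t]$, then $b_1(t)\ge b_2(t)$. A state with $0<m\le r\le M$ satisfies
\begin{equation}\label{eq:range}
\Lambda^{-1}(m)\le b(t)\le\Lambda^{-1}(M)\qquad\text{for all }t .
\end{equation}
\end{cor}

\begin{proof}
Adding (\ref{eq:compare}) for the two orders of the pair gives (\ref{eq:W1}). If $r_1\ge r_2$ on $(-\infty,t]$, then (\ref{eq:compare}) gives $F_1(t,\cdot)\le F_2(t,\cdot)$, so $b_1(t)\ge b_2(t)$. Comparison with the states of constant rates $m$ and $M$ gives (\ref{eq:range}).
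\end{proof}

\subsection{Construction of the threshold}

\begin{lem}\label{lem:exist}
Every measurable function $r$ with $0<m\le r\le M$ is the rate of a state.
\end{lem}

\begin{proof}
We first let the lowest fraction $1/n$ of the population fire, each member at rate $nr(t)$. For $n\ge2$ put $H_n(u)=\min(nu,1)$, and for $t\ge-n$ consider
\begin{equation}\label{eq:pen}
F_n(t,\cdot)=\Phi-\int_{-n}^tr(s)\,P_{t-s}\big[H_n(F_n(s,\cdot))-H_n(F_n(s,\cdot-L))\big]\,ds .
\end{equation}
Let $\lambda=nM$ and $\Gamma_sF=F-(r(s)/\lambda)[H_n(F)-H_n(F(\cdot-L))]$. Then (\ref{eq:pen}) is equivalent to
\[
F_n(t,\cdot)=e^{-\lambda(t+n)}\Phi+\int_{-n}^t\lambda e^{-\lambda(t-s)}P_{t-s}\Gamma_sF_n(s,\cdot)\,ds .
\]
The function $u-(r(s)/\lambda)H_n(u)$ is nondecreasing in $u$. So $\Gamma_s$ maps distribution functions to distribution functions, and $F(\cdot-L)\le\Gamma_sF\le F$. It is also Lipschitz in the supremum norm. Picard iteration therefore gives a solution consisting of distribution functions. The law $F_n(t,\cdot)$ lies stochastically between $\Phi$ and the convolution of $\Phi$ with $L$ times a Poisson variable of mean $\lambda(t+n)$. Its moments are thus finite.

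Let $\pi_n(s,dc)$ be the probability measure with distribution function $H_n(F_n(s,\cdot))$, and let $c_n(s)$ be its mean. The bracket in (\ref{eq:pen}) equals $\int\one_{[c,c+L)}\,\pi_n(s,dc)$, so
\begin{equation}\label{eq:pen2}
F_n(t,y)=\Phi(y)-\int_{-n}^t r(s)\int k_{t-s}(y,c)\,\pi_n(s,dc)\,ds .
\end{equation}
Hence $F_n$ satisfies the first two bounds in (\ref{eq:basic}). Its medians are then bounded above, so all the $\pi_n(s,\cdot)$ are supported in one half-line $(-\infty,y_1]$.

To prevent these measures from escaping to $-\infty$, we use the second moment $U_n(t)$ of $F_n(t,\cdot)$. It obeys
\[
U_n'=-2\beta U_n+2D+r\,(2Lc_n+L^2),\qquad U_n(-n)=D/\beta .
\]
Since $c_n\le y_1$, we have $0\le U_n\le C$. Integrating the equation over a unit interval and using $r\ge m$ gives
\[
\int_t^{t+1}\!\!\int(y_1-c)\,\pi_n(s,dc)\,ds\le C ,
\]
uniformly in $n$ and $t\ge-n$. So the measures $ds\,\pi_n(s,dc)$ are tight over bounded time intervals. Along a subsequence they converge to $ds\,\pi(s,dc)$, where each $\pi(s,\cdot)$ is a probability measure.

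Because the time marginal is fixed, this convergence holds on bounded time intervals against bounded test functions that are measurable in $s$ and continuous in $c$. The decay of $k_\tau$ controls the remote past. So (\ref{eq:pen2}) converges pointwise to
\[
F(t,y)=\Phi(y)-\int_{-\infty}^t r(s)\int k_{t-s}(y,c)\,\pi(s,dc)\,ds .
\]
Each $F(t,\cdot)$ is a distribution function, and
\begin{equation}\label{eq:limitpde}
(\partial_t-\A)F=-r(t)\,\pi\big(t,(y-L,y]\big).
\end{equation}
As before, $F$ is continuous and $F_t,F_y,F_{yy}$ are locally square integrable. Put $b(t)=\inf\{y:F(t,y)>0\}\in[-\infty,\infty)$.

It remains to show that $\pi(t,\cdot)$ is the point mass at $b(t)$ for almost every $t$. If $F(t,y)>0$, then $H_n(F_n(t,y))=1$ for large $n$ in the subsequence. Thus for each rational $y$ we have $\pi(t,(-\infty,y])=1$ for almost every $t$ with $b(t)<y$. It follows that, for almost every $t$, $b(t)$ is finite and $\pi(t,\cdot)$ is concentrated on $(-\infty,b(t)]$.

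On the other hand, $F_t$, $F_y$ and $F_{yy}$ vanish almost everywhere on $\{F=0\}$. Since $r>0$, (\ref{eq:limitpde}) gives $\pi(t,(y-L,y])=0$ for almost every $(t,y)$ with $y<b(t)$. So $\pi(t,\cdot)$ has no mass below $b(t)$, and $(r,b,F)$ is a state.
\end{proof}

\subsection{A Lipschitz bound for the threshold}

The estimate (\ref{eq:W1}) does not by itself control the endpoint of the support. For that we build a subsolution. A concave change of the values of $F$ raises the firing rate by a factor $1+\epsilon$, and a translation of order $\epsilon$ absorbs the error.

\begin{lem}\label{lem:lip}
Let $(r_i,b_i,F_i)$, $i=1,2$, be states with $0<m\le r_i\le M$, and let $C_0$ be as in Remark \ref{rem:const}. Then for every $t$,
\[
b_2(t)-b_1(t)\le\frac{C_0}m\int_0^\infty e^{-\beta\tau}\,\|(r_2-r_1)^+\|_{L^\infty(t-\tau,t)}\,d\tau .
\]
\end{lem}

\begin{proof}
By (\ref{eq:basic}) and (\ref{eq:range}), $F_1(s,y)\le u_0$ whenever $y\le b_1(s)+L$. Define
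\[
\psi(u)=u-\frac{((u-u_0)^+)^2}{(1-u_0)^2},\qquad 0\le u\le1 .
\]
This function is concave and vanishes at $0$ and $1$, so it is nonnegative. It satisfies $\psi'=1$ on $[0,u_0]$, and everywhere $\psi'\ge-2/(1-u_0)$ and $-\psi''\le2/(1-u_0)^2$.

Let $\epsilon(s)$ be a nonincreasing Lipschitz function on $\R$ with $0\le\epsilon\le(1-u_0)/4$. Suppose that $r_2\le(1+\epsilon)r_1$ on $(-\infty,t]$. Set
\[
\kappa(s)=C_0\int_{-\infty}^se^{-\beta(s-u)}\epsilon(u)\,du,\qquad
G(s,y)=F_1(s,y-\kappa(s)),\qquad
\tilde F=G+\epsilon\,\psi(G).
\]
Since $1+\epsilon\psi'\ge1/2$ and $\psi(u)\le C u(1-u)$, the function $\tilde F$ is admissible, with $b_{\tilde F}=b_1+\kappa$. Write $I=I_{\tilde F}$. From (\ref{eq:pde}) and $\kappa'+\beta\kappa=C_0\epsilon$ we get
\[
(\partial_s-\A)G=-r_1\one_I-C_0\epsilon\,G_y .
\]
On $I$ we have $G\le u_0$ and hence $\psi'(G)=1$. Using also $\epsilon'\le0$ and $0\le G_y\le\bar p$, we find
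\begin{align*}
(\partial_s-\A)\tilde F
&=\big(1+\epsilon\psi'(G)\big)(\partial_s-\A)G+\epsilon'\psi(G)-D\epsilon\,\psi''(G)\,G_y^2\\
&\le-(1+\epsilon)r_1\one_I-\epsilon\,G_y\left[\frac{C_0}2-\frac{2D\bar p}{(1-u_0)^2}\right].
\end{align*}
The bracket is zero by the choice of $C_0$. Lemma \ref{lem:compare}, with the rates $(1+\epsilon)r_1$ and $r_2$, gives $\tilde F(t,\cdot)\le F_2(t,\cdot)$. Therefore
\begin{equation}\label{eq:shift}
b_2(t)\le b_1(t)+\kappa(t).
\end{equation}

Now put $\epsilon_0(s)=m^{-1}\|(r_2-r_1)^+\|_{L^\infty(s,t)}$ for $s<t$, and $\epsilon_0(s)=0$ for $s\ge t$. Suppose first that $\epsilon_0\le(1-u_0)/4$. The averages $\delta^{-1}\int_{s-\delta}^s\epsilon_0$ are Lipschitz, nonincreasing and at least $\epsilon_0(s)$, so each may serve as $\epsilon$. Letting $\delta\to0$ in (\ref{eq:shift}) proves the lemma in this case.

In general, use the intermediate rates $r_1+(j/n)(r_2-r_1)$, $0\le j\le n$. They lie in $[m,M]$ and have states by Lemma \ref{lem:exist}. For large $n$ the case just proved applies to each consecutive pair, with $\epsilon_0/n$ in place of $\epsilon_0$. Adding the $n$ inequalities completes the proof.
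\end{proof}

Applying Lemma \ref{lem:lip} to a state and its time translate gives
\begin{equation}\label{eq:modulus}
|b(t+\delta)-b(t)|\le\frac{C_0}{m\beta}\,\|r(\cdot+\delta)-r\|_\infty .
\end{equation}

\subsection{Regularity of the threshold}

\begin{lem}\label{lem:flux}
Let $(r,b,F)$ be a state with $\inf r>0$ and $r\in C^\gamma$, where $1/2<\gamma<1$. Then $(t,x)\mapsto p_y(t,b(t)+x)$ extends to a bounded, uniformly H\"older continuous function on $\R\times[0,L/4]$, whose value at $x=0$ is $r(t)/D$.
\end{lem}

\begin{proof}
By (\ref{eq:range}) and (\ref{eq:modulus}), $b\in C^\gamma$. So $\Delta=b(t)-e^{-\beta\tau}b(t-\tau)$ satisfies $|\Delta|\le C\tau^\gamma$, and it is $\gamma$-H\"older in $t$ uniformly in $\tau$. For $0<|x|\le L/4$ we may differentiate (\ref{eq:state}) twice under the integral:
\[
p_y(t,b(t)+x)=\Phi''(b(t)+x)-\int_0^\infty r(t-\tau)\big[g_\tau'(x+\Delta)-g_\tau'(x+\Delta-e^{-\beta\tau}L)\big]\,d\tau .
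\]
Choose $\tau_0\le1$ so that $|\Delta|\le L/8$ and $e^{-\beta\tau}\ge1/2$ for $\tau\le\tau_0$. For such $\tau$ the argument of the second Gaussian is at most $-L/8$. For $\tau\ge\tau_0$ the bounds following (\ref{eq:k}) apply. Hence every contribution to the right side is bounded and uniformly H\"older on $\Sigma=\R\times[-L/4,L/4]$, except possibly
\[
-\int_0^{\tau_0}r(t-\tau)g_\tau'(x+\Delta)\,d\tau
=-r(t)\int_0^{\tau_0}e^{-2\beta\tau}g'_\tau(x)\,d\tau-\int_0^{\tau_0}\omega(t,x,\tau)\,d\tau ,
\]
where $\omega=r(t-\tau)g_\tau'(x+\Delta)-r(t)e^{-2\beta\tau}g_\tau'(x)$.

Since $\partial_\tau\Phi_\tau=De^{-2\beta\tau}g_\tau'$, the first term on the right equals $(r(t)/D)(\one_{\{x>0\}}-\Phi_{\tau_0}(x))$. For the second we use $|g_\tau'|\le C\tau^{-1}$ and $|g_\tau''|\le C\tau^{-3/2}$. These give $|\omega|\le C\tau^{\gamma-3/2}$. They also show that $\omega$ changes by at most $C\delta^\gamma\tau^{-3/2}$ when $(t,x)$ moves by $\delta\le1$. Use the first bound for $\tau<\delta$ and the second for $\tau>\delta$. It follows that $\int_0^{\tau_0}\omega\,d\tau$ is bounded and uniformly H\"older on $\Sigma$, with exponent $\gamma-1/2$.

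Thus $p_y(t,b(t)+x)$ is the sum of $(r(t)/D)\one_{\{x>0\}}$ and a bounded, uniformly H\"older function on $\Sigma$. Since $p=0$ for $x<0$, the latter function vanishes at $x=0$.
\end{proof}

We need the following standard form of boundary Schauder regularity. It follows from the solvability theorems and local estimates of \cite[Ch.~IV, \S5 and \S10]{LSU}, together with the maximum principle. For non-integer $l>0$, let $H^l$ be the parabolic H\"older space of order $l$ in $x$ and $l/2$ in $t$, with norms taken over a whole strip $\R\times[0,d]$.

\begin{quote}
(S) Let $w$ be bounded and continuous on the strip, and solve $w_t=a_2w_{xx}+a_1w_x+a_0w$ classically for $0<x<d$, where $a_0,a_1,a_2\in H^l$ and $\inf a_2>0$. Suppose either that $w(\cdot,0)=0$, or that $w_x$ is continuous up to $x=0$ and $w_x(\cdot,0)\in C^{(l+1)/2}$. Then $w\in H^{l+2}$ on $\R\times[0,d']$ for every $d'<d$.
\end{quote}

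\begin{lem}\label{lem:reg}
Let $(r,b,F)$ be a state with $\inf r>0$, and let $\alpha>0$ with $2\alpha$ not an integer. Then $b\in C^{\alpha+1}$ if and only if $r\in C^{\alpha+1/2}$.
\end{lem}

\begin{proof}
Differentiating (\ref{eq:pde}) in $y$ gives, in distributions,
\begin{equation}\label{eq:fp}
p_t-Dp_{yy}-(\beta yp)_y=r(t)\big(\delta_{b(t)+L}-\delta_{b(t)}\big).
\end{equation}
Under either hypothesis $b$ is continuous, by (\ref{eq:modulus}) in the second case. So $p$ is smooth in the open region $b(t)<y<b(t)+L$. Also $p(t,b(t))=0$, by continuity of $p$.

Suppose $b\in C^{\alpha+1}$. The bounded function $w(t,x)=p(t,b(t)+x)$ vanishes at $x=0$ and solves
\[
w_t=Dw_{xx}+(b'+\beta b+\beta x)w_x+\beta w,\qquad0<x<L .
\]
By (S) with $l=2\alpha$, we have $w\in H^{2\alpha+2}$ near $x=0$, so $w_x(\cdot,0)\in C^{\alpha+1/2}$. Equating the singular parts of (\ref{eq:fp}) along $y=b(t)$ gives $r=Dw_x(\cdot,0)$.

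Conversely, suppose $r\in C^{\alpha+1/2}$. As in \cite{CCS}, we use $p$ as the independent variable. By Lemma \ref{lem:flux}, $p_y(t,b(t)+x)$ lies between two positive constants on some strip $0\le x\le x_1$. Hence the equation $p(t,\xi)=\zeta$ defines a function $\xi(t,\zeta)$ on a strip $0\le\zeta\le\zeta_1$, with $\xi(t,0)=b(t)$. Both $\xi$ and $\xi_\zeta=1/p_y$ are bounded and uniformly H\"older there, and $\inf\xi_\zeta>0$. For $\zeta>0$ the function $\xi$ is smooth. Substituting $p_t=-\xi_t/\xi_\zeta$ and $p_{yy}=-\xi_{\zeta\zeta}/\xi_\zeta^3$ in (\ref{eq:fp}), we obtain the Neumann problem
\[
\xi_t=D\xi_\zeta^{-2}\,\xi_{\zeta\zeta}-\beta\zeta\xi_\zeta-\beta\xi,\qquad \xi_\zeta(t,0)=D/r(t).
\]
Regard it as a linear equation with leading coefficient $D\xi_\zeta^{-2}$. If $\xi_\zeta\in H^l$ for some non-integer $l\le2\alpha$, then (S) gives $\xi\in H^{l+2}$, and so $\xi_\zeta\in H^{l+1}$, on a narrower strip. We can start with some small $l>0$, and after finitely many steps we may take $l=2\alpha$. Then $\xi\in H^{2\alpha+2}$, so $b=\xi(\cdot,0)\in C^{\alpha+1}$.
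\end{proof}

\section{Inversion of the firing rate and the phase density}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:main} and Remark \ref{rem:const}]
By Lemma \ref{lem:forward}, each bounded measurable $h$ has a state with threshold $b_h$ and rate $r_h$, and $\inf r_h>0$. The first assertion of (a) is then part of Corollary \ref{cor:order}. If the two rates agree on $(-\infty,t]$, it gives $b_{h_1}=b_{h_2}$ there, and (\ref{eq:h}) gives $h_1=h_2$ there. Part (c), with the stated constant, is Lemma \ref{lem:lip} applied in both orders.

For (b), let $h\in C^\alpha$. Then $b_h\in C^{\alpha+1}$, so $r_h\in C^{\alpha+1/2}$ by Lemma \ref{lem:reg}. The map is injective by (a). Now let $r\in C^{\alpha+1/2}$ with $\inf r>0$. Lemma \ref{lem:exist} provides a state $(r,b,F)$, and $b\in C^{\alpha+1}$ by Lemma \ref{lem:reg}. Define $h\in C^\alpha$ by (\ref{eq:h}). Then $b_h=b$, and the uniqueness statement in Lemma \ref{lem:forward} gives $r_h=r$.
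\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phase}]
By (\ref{eq:h}), a periodic stimulus $h$ has mean zero exactly when $b_h$ has mean $\theta$.

Suppose $h_1,h_2$ have mean zero and the same phase density $f$. By Corollary \ref{cor:phase}, $r_{h_i}=N_if$ for positive constants $N_i$, and we may assume $N_1\ge N_2$. Theorem \ref{thm:main}(a) gives $b_{h_1}\ge b_{h_2}$. These continuous periodic functions have the same mean, so they coincide, and $h_1=h_2$.

If $h\in C^\alpha$, then $f_h$ is strictly positive and of class $C^{\alpha+1/2}$ by Theorem \ref{thm:main}(b). Conversely, let $f$ be such a density. For each $N>0$ there is a unique $h_N\in C^\alpha$ with firing rate $Nf$. It is $T$-periodic, because its translate by $T$ has the same rate. The mean of $b_{h_N}$ is continuous in $N$ by Theorem \ref{thm:main}(c). By (\ref{eq:range}),
\[
\Lambda^{-1}(N\min f)\le b_{h_N}\le\Lambda^{-1}(N\max f),
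\]
so this mean tends to $-\infty$ as $N\to0$ and to $+\infty$ as $N\to\infty$. For some $N$ it equals $\theta$. The corresponding $h_N$ has mean zero and phase density $f$.

Finally, (\ref{eq:range}) gives $\inf r_h\le\Lambda(\theta-z_h(t))\le\sup r_h$ for every $t$, which implies (\ref{eq:depth}).
\end{proof}

\section{Discussion}\label{sec:discuss}

\subsection{Relation to other inverse and comparison results}

For constant input, Vilela and Lindner \cite{VL} showed that the mean and the noise intensity are determined by the rate and the coefficient of variation of the spike train. For infinitesimal perturbations of a constant stimulus, the linear response is known explicitly \cite{BCFA,LSG}. Its decay like the inverse square root of the frequency is the linear counterpart of the half derivative in Theorem \ref{thm:main}(b). We know of no earlier result that gives injectivity, or identifies the range, for general time-dependent stimuli of finite amplitude.

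The closest mathematical precedent is Shiryaev's inverse FPT problem, which asks for a boundary producing a prescribed law of the \emph{first} passage time. Existence and uniqueness were established by Chen, Cheng, Chadam and Saunders \cite{CCCS} and by Ekstr\"om and Janson \cite{EJ}. Chen, Chadam and Saunders \cite{CCS} proved higher regularity of the boundary, with the same gain of half a derivative, and the change of variables in Lemma \ref{lem:reg} is the one they use. Those results rest on an obstacle or optimal stopping problem with a known initial law, and they do not cover the present setting. The firing rate mixes passages of all orders, the absorbed mass returns along a translate of the unknown boundary, and there is no initial law. Lemmas \ref{lem:compare} and \ref{lem:lip} address these differences.

Comparison in stochastic order is a standard tool for diffusions whose mass is removed at the edge of the support and injected according to a \emph{prescribed} distribution; see Carinci \textit{et al.}~\cite{CDGP} and Atar \cite{Atar}. The use of Kato's inequality to obtain $L^1$ contraction is also classical. Inequality (\ref{eq:key}) is what allows the injection point to move with the free boundary. Bhattacharya \cite{Bh} recently used the same moving frame, and a contraction for an augmented voltage distribution, to prove relaxation in inhibitory LIF networks. In that work the input is a given multiple of the firing rate, whereas here it is the unknown.

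As for Section \ref{sec:forward}, Volterra equations of the second kind for FPT densities are classical \cite{BNR}. Baxendale and Mayberry \cite{BM} record the ergodicity of the phase chain in their study of smooth forcing. Rieutord and Salort \cite{RS} prove exponential stability of the Fokker-Planck equation with bounded inputs by the Doeblin-Harris method.

\subsection{Application to neural synchronization}

Theorem \ref{thm:phase} classifies the smooth phase densities of the model. Whatever the noise level and the period, a zero-mean stimulus can produce a density with any number of peaks, placed anywhere and as narrow as desired. Each smooth positive density determines its stimulus, and therefore also the mean number of spikes per cycle. The uniform density arises only from $h=0$.

Inequality (\ref{eq:depth}) gives a lower bound on the degree of synchronization. For $h(t)=A\sin\omega t$ with $A>0$, the ratio of the peak of the phase density to its trough is at least
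\[
\Lambda\big(\theta+A/\sqrt{\beta^2+\omega^2}\big)\Big/\Lambda\big(\theta-A/\sqrt{\beta^2+\omega^2}\big),
\]
at every amplitude and frequency. The neuron is thus always modulated at least as deeply as the rate model that filters the stimulus through the membrane and then applies the static rate curve.

Theorem \ref{thm:main}(b) also limits what can be inferred from data. For every choice of $\beta,\sigma,x_0$ and $\theta$, a smooth positive periodic histogram is matched exactly by some stimulus. If the stimulus is unknown and unrestricted, the histogram alone can neither identify these parameters nor reject the model.

Several questions remain open. We have not described the range of $h\mapsto r_h$ on all bounded measurable stimuli, or when $2\alpha$ is an integer. The estimate (\ref{eq:W1}) does not involve $\sigma$, but our constant $C_0$ grows without bound as $\sigma\to0$, and we do not know its best value. Finally, the proof uses the linearity of the leak to turn the stimulus into a translation. It does not decide whether quadratic or exponential integrate-and-fire neurons can give identical responses to distinct stimuli.

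\end{document}
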